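# Learning Many Convolutional Layers with Overlapping Patches and Max Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deep convolutional networks with random filters can be learned in polynomial time. The network may have any constant number of layers and channels, ReLU or leaky ReLU activations, biases, max pooling, an unknown output layer, and any stride, including stride one. From Gaussian images with noisy labels, we find a network of the same architecture with square loss $\epsilon$, in time polynomial in the image size and $1/\epsilon$.

Our algorithm, *Cornertron*, reweights the examples so that the network, viewed as a function of one corner pixel, has a single kink. The location of this kink is linear in the output of the preceding layer. Each filter, however deep, is then the solution of a linear system.

The randomness of the filters is used only to verify a deterministic condition, which we prove for one-dimensional and two-dimensional patch and stride convolutions.

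## 1 Introduction

Goel, Klivans and Meka [GKM18] showed how to learn one convolutional filter with overlapping patches. They suggested that alternatives to gradient descent might eventually reach deeper networks. The classical convolutional network is far from their model: it has several layers, several filters in each layer, and max pooling between layers. We ask whether such a network can be learned from random examples.

Let $h^0=x\in\mathbb R^n$ be an image with $C_0$ channels. Layer $l\in[L]$ has $C_l$ filters $w_{l,c}\in\mathbb R^{r_lC_{l-1}}$ with biases $b_{l,c}$. Its patches are grouped into $k_l$ pooling windows of $p_l$ patches each. Patch $q$ of window $j$ is given by a selection matrix $P_{l,j,q}$, which reads all channels of $h^{l-1}$ at an ordered list of $r_l$ distinct positions. The network computes
$$
z_{l,j,q,c}=w_{l,c}^TP_{l,j,q}h^{l-1}+b_{l,c},\qquad
h^l_{j,c}=\sigma\Big(\max_q z_{l,j,q,c}\Big),\qquad
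f(x)=\frac1{k_L}\sum_{j,c}a_{j,c}h^L_{j,c}.
$$
Here $\sigma(t)=\max(t,\alpha t)$, and $\alpha=0$ gives the ReLU. The model of [GKM18] has $L=C_0=C_1=p_1=1$, $b=0$ and $a\equiv1$.

### 1.1 Our Contributions

**Main result (Corollary 1).** *Fix constants $A$, $\alpha\in[0,1)$ and $\nu>0$. Consider a 1D or 2D patch and stride architecture with $L,C_l,p_l\le A$ and patch sizes in $[r,r^A]$ for some $r$. Fix any biases and output weights in $[-A,A]$ with $|a_{1,c}|\ge1/A$, and draw the filters independently from $N(0,I/r_l)$. With probability at least $1-\nu$ over the filters, the network can be properly learned from noisy Gaussian examples, to any square loss $\epsilon$, in time $\mathrm{poly}(n,1/\epsilon)$.*

The patch sizes are unbounded, and so are the numbers of neurons and of unknown parameters. The algorithm has the following features.

- It allows any overlap between patches, in every layer.
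- It handles several channels, ReLU, biases, max pooling and unknown output weights together.
- It recovers all hidden filters, up to the unavoidable rescaling of channels, in a list of $\mathrm{polylog}(r)$ candidates when $r$ is large.
- It tolerates label noise in the probabilistic concept model.
- It works for all weights satisfying a deterministic regularity condition (Theorem 2).

To our knowledge, no polynomial-time guarantee of this kind was known even for two ReLU layers of stride one with two channels each.

The result has limits. It needs Gaussian inputs and regular weights, whereas [GKM18] allows symmetric distributions and any filter. As in [GKM18], convolutions are not padded. The degree of the polynomial depends on $A$, $\alpha$ and $\nu$, and we make no claim that the algorithm is practical.

### 1.2 Our Approach

A corner pixel lies in just one patch, even when the stride is one. The same is true of the corner position of every hidden layer. The derivative of $f$ in the corner pixel therefore depends on only a constant number of *gates*, the switches that record whether a neuron is active and wins its pooling window.

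We freeze all but one of these gates. A deep neuron with random filters is a very nonlinear function, but it is nearly linear along any fixed direction. Shifting the input by a vector of length $O(\sqrt{\log r})$ can then force each gate into a chosen state, except with inverse polynomial probability. Such a shift can be simulated by importance weights of polynomial variance. The useful shifts lie near a subspace of constant dimension, which we find from low-degree moments.

When only one gate is free, $f$ has one kink along the corner pixel. Two integrations by parts turn the location of this kink into a linear system for the corresponding filter. The main work is to show that this system is well conditioned, although its features are hidden activations restricted to a thin band.

### 1.3 Related Work

For one convolutional layer, see [BG17, ZSD17] for disjoint patches and [DLT18, GKM18] for overlapping patches. Du and Goel [DG18] learn one filter together with an unknown output layer when the stride exceeds half the patch size. Brutzkus and Globerson [BG20] analyze max pooling for disjoint patches and a pattern-detection distribution.

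The closest work on deep convolutional teachers is by Oymak and Soltanolkotabi [OS18]. They assume disjoint patches, one filter per layer and smooth activations, and their error bound does not tend to zero with the sample size. Yang, Shi, Cao and Feng [YSCF26] estimate the span of the first-layer filters, focusing on disjoint patches, and leave deeper layers to future work. Other results for deep convolutional learners assume hierarchical generative models of the data [MS18, RDKL26].

For fully connected networks, Daniely, Srebro and Vardi learn random networks of constant depth in time $\mathrm{size}^{\mathrm{poly}(1/\epsilon)}$ [DSV23a]. They also show that networks with two hidden layers remain hard under Gaussian inputs after a small perturbation of the weights [DSV23b]. The algorithm of [CKM21] is exponential in the number of neurons. Positive combinations of ReLUs, which have one hidden layer, were recently shown to be learnable in polynomial time [DDWZ26].

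Several of our ingredients have precedents.

- Unshared input coordinates are exploited in [GKM18, DG18].
- Kinks are used to extract networks from *queries* in [RK20, CJM20].
- Stein's identity is applied to networks in [JSA15], and the gradient covariance of a low-degree approximation is used in [DKKTZ21].
- Moving a Gaussian by reweighting appears in [DKS18].
- Near-linearity of random networks underlies work on adversarial examples [BBC21], and our layerwise recursion resembles the kernel recursion of [DFS16].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. Throughout, $x$ and $x'$ are independent $N(0,I)$ vectors unless stated otherwise.

A *neuron* is an index $i=(l,j,q,c)$, with value $z_i$. The neurons sharing $(l,j,c)$ form a *unit*, with output $h^l_{j,c}$. The neuron with $q=1$ is the *leader* of its unit, and the others are its *rivals*.

The *gate* $s_i$ equals $\sigma'(z_i)$ if $i$ attains the maximum in its unit, and $0$ otherwise. Ties are broken by a fixed rule. A unit's *switching functions* are the values of its neurons and their pairwise differences. Their signs determine the unit's gates.

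Units with $j=1$, and their neurons, are called *corner* units and neurons. Let $N$ be the number of corner neurons. The *cone* consists of the corner units and all units, neurons and pixels on which they depend. The *corner pixel* $\tau$ is the first channel of position $1$ of $x$, and $e$ is its coordinate vector. For $u\in\mathbb R^n$, let $u^\circ$ be $u$ with this coordinate set to zero.

Let $U_l\in\mathbb R^{C_l\times C_{l-1}}$ be $\sqrt{r_l}$ times the matrix of weights that layer $l$ puts on position $1$ in patch $(1,1)$. With $a_1=(a_{1,c})_c$, define
$$
J_{l,c}=(a_1^TU_L\cdots U_{l+1})_c\,(U_l\cdots U_1e_1)_c .
$$

**Assumptions 1.** For known constants $A$, $B$ and $\alpha$:

**(a) Learning model.** Labels are $y=f(x)+\xi$, where $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\rho$.

**(b) Distribution.** The input is $N(0,I)$.

**(c) Patch structure.** The architecture is known, with $L,C_l,p_l\le A$, $k_l\le n$ and $r\le r_l\le r^A$. For every $l$, position $1$ of $h^{l-1}$ lies in patch $(1,1)$ and in no other patch.

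**(d) Activation.** $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$.

**(e) Weights.** The network is *$B$-regular*, meaning:

- **(R1)** $\|w_{l,c}\|$, $|b_{l,c}|$, $|a_{j,c}|$ and $\|U_l\|$ are at most $B$, and $|\mathbb Ez_i|\le B$ for all cone neurons $i$.
- **(R2)** There are $\lambda_i\in[1/B,B]$ such that, except with probability $\exp(-r^{1/B})$ over $x,x'$, all cone neurons $i,j$ satisfy
$$\|\nabla z_i(x)\|\le B,\qquad \big|\langle\nabla z_i(x),\nabla z_j(x')\rangle-\lambda_i\mathbf 1[i=j]\big|\le r^{-1/B}.$$
- **(R3)** $|J_{l,c}|\ge1/B$ for all $l,c$.

Implied constants depend only on $A,B,\alpha$ unless noted. We take $r$ large compared with every constant chosen below. We write $\mathrm{poly}$ for $r^{O(1)}$, and call a probability *negligible* if it is eventually smaller than every inverse power of $r$. The cone has $\mathrm{poly}$ size, and by (R1) every neuron is $\mathrm{poly}$-Lipschitz.

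By (c), the only neurons that depend on $\tau$ are the corner leaders. Let $S_l$ be the diagonal matrix of their gates in layer $l$. The chain rule gives
$$
\partial_\tau f=\kappa D,\qquad D=a_1^TS_LU_L\cdots S_1U_1e_1,\qquad \kappa=\frac1{k_L}\prod_l r_l^{-1/2}.\tag{1}
$$
In particular $|D|=O(1)$. Similarly, $|\partial_\tau z_i|=O(r^{-1/2})$ everywhere. If every corner leader other than $(l,1,1,c)$ has gate $1$, then $D$ is an affine function of the remaining leader's gate, with slope $J_{l,c}$.

### 2.1 Some Useful Properties

For a cone neuron $i$, put $g_i=\mathbb E\nabla z_i(x)$, and define its *steering vector* $v_i=g_i^\circ/\lambda_i$.

**Lemma 1.**

*(a) Except with probability $\exp(-r^{\Omega(1)})$, all cone neurons satisfy $|\langle\nabla z_i(x),v_j\rangle-\mathbf 1[i=j]|\le r^{-\Omega(1)}$. The Gram matrix of any constant number of steering vectors has all eigenvalues $\Theta(1)$.*

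*(b) For every unit vector $u$, $\mathbb E\langle\nabla z_i(x)-g_i,u\rangle^2\le r^{-\Omega(1)}$.*

A *shifted input* is a random vector $X$ equal to $x+\mu$ or $(x+\mu)^\circ$, where $\|\mu\|\le\log r$. In the next two lemmas, $K$ is any constant, $X$ is a shifted input, and $I$ is a set of at most $K$ cone neurons. For $t\in\mathbb R^I$, write $v(t)=\sum_it_iv_i$, and put $t_i=0$ for $i\notin I$.

The neurons in $I$ can be moved independently without disturbing the others.

**Lemma 2.** *Except with negligible probability, for all cone neurons $i$ and all $t,t'\in\mathbb R^I$ of norm at most $2\log r$,*
$$
\big|z_i(X+v(t))-z_i(X+v(t'))-(t_i-t_i')\big|\le r^{-\Omega(1)}\|t-t'\|+r^{-K}.
$$

Consequently their joint law behaves as if it had a density, down to any inverse polynomial scale.

**Lemma 3.** *Let $r^{-K}\le\eta\le1$. The constants in (b) and (c) may depend on $K$.*

*(a) Every cone neuron has $\mathrm{Var}\,z_i(X)=O(1)$, and $\Pr[|z_i(X)-\mathbb Ez_i(X)|\ge s]\le2e^{-\Omega(s^2)}$ for $0\le s\le\log r$.*

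*(b) For a cube $\mathcal Q\subset\mathbb R^I$ of side $\eta$, $\Pr[z_I(X)\in\mathcal Q]=O(\eta^{|I|})$. If the center of $\mathcal Q$ is within $K$ of $\mathbb Ez_I(X)$, this probability is also $\Omega(\eta^{|I|})$.*

*(c) A switching function $\zeta$ of a cone unit has $\Pr[|\zeta(X)|\le\eta]=O(\eta\log r)$. For a cone neuron $i$ of another unit, $\Pr[|\zeta(X)|\le\eta,\ |z_i(X)|\le\eta]=O(\eta^2\log r)$.*

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three standard bounds.

**Theorem 1.** *Let $x,x'$ be independent standard Gaussian vectors.*

*(a) [Pis86] For Lipschitz $F$ and convex $\Psi$, $\mathbb E\Psi(F(x)-\mathbb EF)\le\mathbb E\Psi(\frac\pi2\langle\nabla F(x),x'\rangle)$.*

*(b) [RV13] For a square matrix $M$, $\Pr[|x^TMx-\mathrm{tr}M|>s]\le2\exp(-\Omega(\min\{s^2/\|M\|_F^2,\ s/\|M\|\}))$.*

*(c) [Tro12] For $d_1\times d_2$ matrices $M_k$ with $\|\sum M_kM_k^T\|,\|\sum M_k^TM_k\|\le v$, $\Pr[\|\sum x_kM_k\|\ge s]\le(d_1+d_2)e^{-s^2/2v}$.*

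Lemmas 1–3 are proved in Appendix A. Their proofs do not use (R3), and they apply to the first few layers as soon as (R1) and (R2) hold for those layers.

## 3 The Cornertron Algorithm

We first fix the scale of each channel. Let
$$\gamma_{l,c}=(U_l\cdots U_1e_1)_c\prod_{l'\le l}r_{l'}^{-1/2}.$$
This is the slope in $\tau$ of the corner leader $(l,1,1,c)$ when all lower corner leaders have gate $1$. By (R1) and (R3), $|\gamma_{l,c}|=\Theta(\prod_{l'\le l}r_{l'}^{-1/2})$.

Divide channel $(l,c)$ by $|\gamma_{l,c}|$ and compensate in the next layer. This does not change $f$. We call the result the *normalized teacher*, write $\tilde z,\tilde h$ for its neurons and units, and write $\theta_{l,c}$ for its filter with the bias appended. Then $\|\theta_{l,c}\|\le\mathrm{poly}$, $|\partial_\tau\tilde z_i|=O(1)$, and the output weights still lie in $[-B,B]$.

The basic step, **Regress**, takes a layer $l$, a shift $\mu$, a sign, an indicator function $\psi$, and estimates of the layers below $l$. Put
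$$
\phi(x)=\big(P_{l,1,1}\tilde h^{l-1}(x^\circ),\,1\big),\qquad \omega(\tau)=(1-\tau^2)_+^3,\qquad
W(x)=\sqrt{2\pi}\,e^{\tau^2/2+\langle\mu^\circ,x\rangle-\|\mu^\circ\|^2/2}.
$$
Computing $\phi$ from the estimated layers, Regress uses fresh examples to estimate
$$
M_2=\mathbb E\big[y\,W\,\psi(x^\circ)\,\omega''(\tau)\,\phi\phi^T\big],\qquad
M_1=\mathbb E\big[y\,W\,\psi(x^\circ)\,(\tau\omega)''(\tau)\,\phi\big].\tag{2}
$$
It returns $-M_2^{-1}M_1$ times the given sign. When $l=1$, the corner-pixel coordinate of $\phi$ is identically zero. We delete it, and insert a $1$ in that coordinate of the solution before applying the sign.

When learning filter $(l,c)$, we call the neuron $(l,1,1,c)$ the *target*. The *margin* of an input is the minimum of the following numbers:

- $\tilde z_i$, for each corner leader $i$ other than the target;
- $\tilde z_i-\tilde z_{i'}$, for each corner leader $i$ and each of its rivals $i'$.

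An input is *frozen* if its margin is at least $r^{1/4}$.

Finally, let $D_m$ be the part of degree at most $m$ in the Hermite expansion of $D$, where $m$ is a constant chosen in Lemma 4. Let $Q=\mathbb E[\nabla D_m\nabla D_m^T]$.

> **Algorithm 1: Cornertron**
>
> 1. Estimate $Q$. Let $\hat V$ be the span of its top $N$ eigenvectors, and let $\mathcal N$ be a $\frac12$-net of the ball of radius $\log r$ in $\hat V$.
> 2. For each way of assigning a shift in $\mathcal N$ and a sign to every filter:
>    - (a) For $l=1,\dots,L$, estimate each $\theta_{l,c}$ by Regress with $\psi\equiv1$.
>    - (b) Repeat (a) with a new $\psi$ for each target: $\psi=1$ exactly when all cone pixels have absolute value at most $r$ and the network from (a) has margin at least $2r^{1/4}$.
>    - (c) Add the result to a list, unless a linear system was singular or a parameter exceeds twice the known polynomial bound.
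> 3. For each list entry, fit output weights in $[-B,B]$ by least squares on fresh examples. Return the network with the smallest empirical loss.

**Theorem 2.** *Suppose Assumptions 1 hold and $r\ge r_0(A,B,\alpha)$. Cornertron uses $\mathrm{poly}(n,1+\rho,1/\epsilon,1/\delta)$ examples and time. With probability $1-\delta$:*

*(i) one of its $(\log r)^{O(1)}$ list entries has $\|\hat\theta_{l,c}-\theta_{l,c}\|\le\epsilon$ for all $l,c$;*

*(ii) the returned network $\hat f$ satisfies $\mathbb E(\hat f(x)-f(x))^2\le\epsilon$.*

### 3.1 Finding the Shifts

Let $V$ be the span of the steering vectors of the corner neurons. By Lemma 1, $\dim V=N$.

**Lemma 4.** *For a suitable constant $m$, Step 1 takes polynomial time and, with probability $1-\delta/3$, the projections onto $\hat V$ and $V$ differ by $r^{-\Omega(1)}$ in norm.*

*Proof.* We show that $Q$ is small on $V^\perp$ and bounded below on $V$.

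**Directions orthogonal to $V$.** Let $u\perp V$ be a unit vector, and let $x^u$ be $x$ with its $u$-component resampled. For a corner neuron $i$ we have $\langle g_i,u\rangle=O(r^{-1/2})$. Lemma 1(b) and the one-dimensional Poincaré inequality give
$$\mathbb E(z_i(x)-z_i(x^u))^2\le2\,\mathbb E(\partial_uz_i)^2\le\beta$$
for some $\beta=r^{-\Omega(1)}$.

A corner switching function changes sign only if it moves by more than $\beta^{1/3}$ or starts within $\beta^{1/3}$ of zero. By Markov's inequality and Lemma 3(c), this has probability $r^{-\Omega(1)}$. These signs determine the bounded function $D$. Expanding $D$ in a Hermite basis that has $u$ as a coordinate, we get
$$u^TQu=\mathbb E(\partial_uD_m)^2\le\tfrac m2\,\mathbb E(D(x)-D(x^u))^2\le r^{-\Omega(1)}.$$

**Directions in $V$.** Let $u=v(t')$ be a unit vector in $V$, so $\|t'\|_\infty=\Theta(1)$. Let $R$ be a large constant. Define $t$ to be $R^2$ on corner leaders and $-R^2$ on corner rivals, with one exception.

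- **Case 1:** some leader $i$ has $|t'_i|\ge\|t'\|_\infty/2$. Set $t_i=0$.
- **Case 2:** otherwise, some leader $i$ and one of its rivals $i'$ have $|t'_i-t'_{i'}|\ge\|t'\|_\infty/2$. Set $t_{i'}=R^2$.

With probability $1-O(R^{-2})$, Lemma 2 applies and every corner neuron has absolute value at most $R\|t'\|_\infty/8$ at $x$. Consider the two inputs $x+v(t)\pm Ru$ on this event. At both, every corner leader other than $i$ has gate $1$. The gate of $i$ is $1$ at one of them. At the other it is $\alpha$ in Case 1 and $0$ in Case 2. Which input is which depends only on $t'$. By (1) and (R3), for large $R$,
$$
\big|\mathbb ED(x+v(t)+Ru)-\mathbb ED(x+v(t)-Ru)\big|\ge\Delta:=\frac{1-\alpha}{2B}.
$$

The orthonormal Hermite polynomial with multi-index $\mathbf k$ has $\mathbb E\,\mathrm{He}_{\mathbf k}(x+\mu)=\mu^{\mathbf k}/\sqrt{\mathbf k!}$. Hence
$$|\mathbb E(D-D_m)(x+\mu)|\le\|D\|_{L^2}\Big(\sum_{j>m}\|\mu\|^{2j}/j!\Big)^{1/2}.$$
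Our shifts have norm $O(R^2)$, so a constant $m$ makes this at most $\Delta/4$. By the mean value theorem, some $\mu$ of norm $O(R^2)$ satisfies
$$\frac{\Delta}{4R}\le|\mathbb E\,\partial_uD_m(x+\mu)|\le e^{\|\mu\|^2/2}(u^TQu)^{1/2}.$$
Thus $u^TQu=\Omega(1)$.

**Conclusion.** The matrix $Q$ is positive semidefinite, and $\|Q\|\le m\|D\|_{L^2}^2=O(1)$. By Cauchy–Schwarz, its block between $V$ and $V^\perp$ has norm $r^{-\Omega(1)}$. So $Q$ is within $r^{-\Omega(1)}$ of a matrix with range $V$ whose nonzero eigenvalues are $\Omega(1)$.

Gaussian integration by parts gives
$$\mathbb E[D\,\mathrm{He}_{\mathbf k}]=\kappa^{-1}\sqrt{\mathbf k_\tau+1}\;\mathbb E[y\,\mathrm{He}_{\mathbf k+e}].$$
There are $O(n^m)$ relevant coefficients, and $\kappa^{-1}\le\mathrm{poly}(n)$. By Chebyshev's inequality, polynomially many examples estimate $Q$ to error $1/r$. The Davis–Kahan theorem finishes the proof. ∎

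### 3.2 Freezing the Gates

Fix a target. Let $T=K_1\sqrt{\log r}$, where the constant $K_1$ is chosen last. No implied constant in this subsection or the next depends on $K_1$.

Let $t^*$ be $T$ on the corner leaders other than the target, $-T$ on the corner rivals, and $0$ on all other cone neurons. Call $\mu$ a *setting* for the target if $\|\mu-v(t^*)\|\le1$. A setting has norm $O(T)$, which is less than $\log r$. By Lemma 4, $\mathcal N$ contains a setting for every target.

Let $\mu$ be a setting and $X=(x+\mu)^\circ$. We claim that every cone neuron satisfies
$$\mathbb Ez_i(X)=t_i^*+O(1).\tag{3}$$
Indeed, (R1) and Lemma 2 give this for the input $x+v(t^*)$, using the Lipschitz bound on the negligible exceptional event. By (R2) and the change of measure (7) in the appendix, $\mu'\mapsto\mathbb Ez_i(x+\mu')$ is $(B+1)$-Lipschitz on the ball of radius $\log r$. Zeroing the corner pixel changes the mean by $o(1)$.

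If all corner neurons are within $T/4$ of $t^*$, the margin is at least $T/(2\max|\gamma_{l,c}|)\ge3r^{1/4}$. So (3) and Lemma 3(a) give
$$\Pr[X\text{ has margin less than }3r^{1/4}]=O\big(r^{-\Omega(K_1^2)}\big).\tag{4}$$

### 3.3 Solving for One Filter

Write $\theta=\theta_{l,c}$, $\gamma=\gamma_{l,c}$ and $\phi=\phi(X)$. Let $z_*$ be the target neuron, so that $\theta^T\phi=z_*(X)/|\gamma|$. The next lemma plays the role of the eigenvalue condition in [GKM18].

**Lemma 5.** *$\lambda_{\min}\big(\mathbb E[\omega(\theta^T\phi)\,\phi\phi^T]\big)\ge1/\mathrm{poly}$.*

*Proof.* The weight $\omega(\theta^T\phi)$ is $\Omega(1)$ on the *band* $\{|z_*|\le|\gamma|/2\}$. Normalization changes features by at most polynomial factors, so in this proof we use unnormalized features. Define the seminorm
$$[u]=\mathbb E\big[\mathbf 1_{\rm band}\,(u^T\phi)^2\big]^{1/2}.$$
We must show that $\|u\|\le\mathrm{poly}\cdot[u]$.

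If $l=1$, then $z_*(X)$ is Gaussian with mean $O(1)$ and variance $\Theta(1)$. Write $u^T\phi=\beta_0+\beta_1z_*+\langle u',x\rangle$, with the last term independent of $z_*$. Then
$$[u]^2=\Omega(|\gamma|^3)(\beta_0^2+\beta_1^2+\|u'\|^2),\qquad \|u\|=O(\log r)(|\beta_0|+|\beta_1|+\|u'\|),$$
which suffices. Now let $l\ge2$.

**Step 1: non-corner features.** Let $\phi_a$ be the output of a non-corner unit with leader $i$. We isolate the kink of this one feature.

Let $\eta=r^{-K}$ for a constant $K$ chosen below. For some $\Lambda=\mathrm{poly}\ge1$, moving the input by $sv_i$ with $|s|\le4\eta$ changes every switching function by at most $\Lambda\eta$. Let $\mathcal G_0$ be the event that
$$|z_*|\le|\gamma|/4,\qquad |z_i|\le\eta,\qquad\text{all rivals of $i$ lie in }[-2,-1].$$
These neurons have means $O(1)$ by (3). Packing this box with cubes of side $\eta$ and applying Lemma 3(b) gives $\Pr[\mathcal G_0]=\Omega(|\gamma|\eta)$.

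Form $\mathcal G$ by removing three events from $\mathcal G_0$:

- Some switching function of another cone unit below layer $l$ has absolute value at most $\Lambda\eta$. Within $\mathcal G_0$, this has probability at most $\mathrm{poly}\cdot\eta^2$ by Lemma 3(c).
- Lemma 2 fails for $I=\{i\}$ and exponent $K+1$. This is negligible.
- $|\langle x,v_i\rangle|>\log r$. This is also negligible.

For a large enough $K=O(1)$, we get $\Pr[\mathcal G]\ge\eta^2$ and $\Lambda\eta\le|\gamma|/4$.

For $X\in\mathcal G$, the segment $\{X+sv_i:|s|\le4\eta\}$ stays in the band. Along it, $i$ beats its rivals, and no other cone gate below layer $l$ changes. Therefore all coordinates of $\phi$ except $\phi_a$ are affine in $s$. Also $\phi_a=\sigma(z_i)$, where $z_i$ is affine in $s$ with slope $1+o(1)$ by Lemma 2. Since $\sigma(z+d)+\sigma(z-d)-2\sigma(z)=(1-\alpha)(d-|z|)$ for $|z|\le d$, we obtain
$$
\big|u^T\big(\phi(X+4\eta v_i)+\phi(X-4\eta v_i)-2\phi(X)\big)\big|\ge2(1-\alpha)\eta|u_a|.
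$$
On $\mathcal G$, translation by $\pm4\eta v_i$ changes the density of $X$ by a factor of at most $2$. Taking $L^2$ norms over $\mathcal G$ gives $\eta|u_a|\Pr[\mathcal G]^{1/2}=O([u])$. Hence $|u_a|\le\mathrm{poly}\cdot[u]$.

**Step 2: corner features and the bias.** Let $u'$ be the restriction of $u$ to the remaining coordinates. Step 1 and $\mathbb E\|\phi\|^2\le\mathrm{poly}$ give $[u']\le\mathrm{poly}\cdot[u]$.

Suppose the vector of corner leaders of layer $l-1$ lies in $[T,T+1]^{C_{l-1}}$, and their rivals lie in $[-T-1,-T]$. Then $u'^T\phi$ is an affine function of this vector, with coefficients $u'$. Its largest absolute value on the cube is $\Omega(\|u'\|/T)$, and it is $\|u'\|$-Lipschitz. So it has absolute value at least $\|u'\|/r$ on some subcube of side $1/r$.

By (3) and Lemma 3(b), with probability $1/\mathrm{poly}$ the leaders lie in this subcube, the rivals lie in their interval, and $X$ lies in the band. Thus $\|u'\|\le\mathrm{poly}\cdot[u']$. ∎

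**Lemma 6.** *There is a constant $K_2$, independent of $K_1$, with the following property. Run Regress with a setting $\mu$ and the sign of $\gamma$. Suppose the lower layers have parameter error at most $\epsilon_1$, and the expectations (2) have sampling error at most $\kappa\epsilon_2$. Put*
$$\pi_0=\Pr[\psi(X)=0],\qquad\pi_1=\Pr[\psi(X)=1\text{ and }X\text{ is not frozen}].$$
*If $\epsilon_1,\epsilon_2,\pi_0,\pi_1\le r^{-K_2}$, then the output is within $r^{K_2}(\epsilon_1+\epsilon_2+\sqrt{\pi_1})$ of $\theta$.*

*Proof.* The weight $W$ replaces the law of $\tau$ by Lebesgue measure, and the law of $x^\circ$ by that of $X$. The noise has conditional mean zero. So, with the true features,
$$M_2=\mathbb E[\psi I_\omega\,\phi\phi^T],\qquad M_1=\mathbb E[\psi I_{\tau\omega}\,\phi],$$
where for $\chi\in\{\omega,\tau\omega\}$,
$$I_\chi(X)=\int f(X+\tau e)\chi''(\tau)\,d\tau=-\kappa\int D(X+\tau e)\chi'(\tau)\,d\tau .$$
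In particular, $|I_\chi|=O(\kappa)$ always.

Suppose $X$ is frozen, and let $\varsigma=\mathrm{sign}\,\gamma$. Since $|\partial_\tau\tilde z_i|=O(1)$, throughout $|\tau|\le1$ every corner leader beats its rivals, and all except the target are positive. By (1),
$$D(X+\tau e)=\text{const}+J_{l,c}\,\sigma'(\theta^T\phi+\varsigma\tau).$$
This function has a single jump, at $\tau=-\varsigma\theta^T\phi$. Therefore
$$I_\chi(X)=\Gamma\,\chi(-\varsigma\theta^T\phi),\qquad\Gamma=\varsigma(1-\alpha)\kappa J_{l,c},\qquad|\Gamma|=\Theta(\kappa).$$
Let $G=\mathbb E[\psi\,\mathbf 1_{\rm frozen}\,\omega(\theta^T\phi)\phi\phi^T]$. The frozen inputs contribute exactly
$$\Gamma G\ \text{ to }M_2,\qquad -\varsigma\Gamma G\theta\ \text{ to }M_1.\tag{5}$$
From these two quantities, Regress would return exactly $\theta$. When $l=1$, the deleted coordinate of $\theta$ equals $\varsigma$, so it is also restored correctly.

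It remains to bound the errors. We have $\mathbb E\|\phi\|^4\le\mathrm{poly}$. By Cauchy–Schwarz, $G$ is within $\mathrm{poly}\cdot\sqrt{\pi_0+\pi_1}$ of the matrix in Lemma 5. Hence $\lambda_{\min}(G)\ge1/\mathrm{poly}$ when $K_2$ is large. Likewise, inputs that are not frozen contribute at most $\kappa\,\mathrm{poly}\cdot\sqrt{\pi_1}$ to $M_1$ and $M_2$.

Because $\sigma$ and $\max$ are $1$-Lipschitz, the estimated features differ from $\phi$ by at most $\mathrm{poly}\cdot\epsilon_1(1+\|X_{\rm cone}\|)$. So the computed moments are within $\kappa\,\mathrm{poly}\cdot(\epsilon_1+\epsilon_2+\sqrt{\pi_1})$ of (5). The claim follows from the usual perturbation bound for a linear system. ∎

### 3.4 Proof of Theorem 2

The net has $O(\log r)^N$ points, so Step 2 considers $(\log r)^{O(1)}$ assignments. Consider one that gives every filter a setting and the correct sign.

**First pass.** In Step 2(a), $\pi_0=0$ and $\pi_1$ is bounded by (4). Applying Lemma 6 layer by layer bounds every parameter error by
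$$(3r^{K_2})^L\Big(\epsilon_2+O\big(r^{-\Omega(K_1^2)}\big)\Big).$$
Since $K_2$ does not depend on $K_1$, we can make this smaller than any prescribed inverse power of $r$. Choose $K_1$ and $\epsilon_2$ so that the hypotheses of Lemma 6 hold throughout, and so that estimated margins have error at most $1$ whenever the cone pixels are bounded by $r$.

**Second pass.** In Step 2(b), $\psi(X)=1$ now implies that $X$ is frozen. Thus $\pi_1=0$. Also $\pi_0\le r^{-K_2}$ by (4), provided $K_1$ is large. Lemma 6 gives parameter error at most $(3r^{K_2})^L\epsilon_2$, however small $\epsilon_2$ is. Taking $\epsilon_2=\epsilon/\mathrm{poly}$ proves (i). It also ensures that this entry, with the true output weights, has loss at most $\epsilon/2$.

**Sample size.** The integrands in (2) vanish unless $|\tau|\le1$. On that event, each fixed moment of $W$ is $e^{O(\|\mu\|^2)}=r^{O(K_1^2)}$. The fixed moments of $f$ and $\phi$ are polynomial. Hence the integrands have second moments at most $(1+\rho)\,\mathrm{poly}$. Chebyshev's inequality gives accuracy $\kappa\epsilon_2$ from polynomially many examples, with total failure probability $\delta/3$.

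**Selection.** Let $\hat h$ be the last hidden layer of a list entry. Up to a term common to all entries, its empirical loss is a convex quadratic in the output weights. The coefficients are empirical means of $y\hat h$ and $\hat h\hat h^T$. By Step 2(c), these have polynomial variance. So polynomially many examples estimate all the quadratics uniformly to within $\epsilon/8$, with probability $1-\delta/3$. Minimizing them to accuracy $\epsilon/8$ proves (ii). ∎

## 4 Which Networks are Easy to Learn?

We now verify Assumptions 1(c) and 1(e) for the usual architectures with random filters.

### 4.1 1D and 2D Convolution

The positions of each layer form a box in $\mathbb Z$ or $\mathbb Z^2$ whose smallest point is the origin. The filter shape $R_l$ is such a box with $r_l$ points. The stride $\mathbf d_l$ and the side lengths $\mathbf p_l$ of the pooling window are vectors of positive integers. For $j\ge0$ and $0\le q<\mathbf p_l$, patch $(j,q)$ reads the positions
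$$\mathbf d_l(\mathbf p_lj+q)+R_l,$$
where products are coordinatewise. We keep the windows whose patches all fit, and give the origin the index $1$. A *slot* is a point of $R_l$. Three facts are immediate.

- **(F1)** The origin lies in the first patch only, as Assumption 1(c) requires.
- **(F2)** Two distinct patches read different positions in every slot.
- **(F3)** Each unit is the corner unit of its channel applied to a translate of the image. So the joint law of its neurons does not depend on $j$.

### 4.2 Random Filters are Regular

**Theorem 3.** *For all $A,\alpha,\nu$ there are $B$ and $r_0$ such that the following holds. Take a patch and stride architecture with $L,C_l,p_l\le A$ and $r_0\le r\le r_l\le r^A$. Fix biases and output weights in $[-A,A]$ with $|a_{1,c}|\ge1/A$. If the filters are independent $N(0,I/r_l)$ vectors, then the network is $B$-regular with probability at least $1-\nu$.*

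*Proof.* **Conditions (R1) and (R3).** The filters have norm at most $2\sqrt A$ with probability $1-o(1)$. The $U_l$ are independent standard Gaussian matrices of bounded size. Each $J_{l,c}$ is almost surely nonzero. Its law does not depend on $r$, and depends on $a_1$ only through the scale factor $\|a_1\|$ or $a_{1,c}$.

Averaging over both the filters and the input, a neuron $i$ in layer $l$ has
$$\mathbb Ez_i^2\le A^2+r_l^{-1}\mathbb E\|P_{l,j,q}h^{l-1}\|^2,$$
which is $O(1)$ by induction on $l$. By (F3), there are only $O(1)$ distinct means to control, and Markov's inequality applies to each. So (R1) and (R3) hold with probability $1-\nu/2$ for a suitable constant.

**A Lipschitz bound.** The linear map from the cone units of layer $l-1$ to the cone neurons of layer $l$ is a Gaussian series with terms $r_l^{-1/2}\,\Pi_s\otimes e_ce_{c'}^T$. Here $\Pi_s$ records which position each patch reads in slot $s$. By (F2), it has at most one $1$ in each row and column.

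Theorem 1(c), with $v=A$, bounds the norm of this map by $\log r$ with probability $1-o(1)$. Distinct units have disjoint sets of neurons, so pooling followed by $\sigma$ is $1$-Lipschitz. Therefore the vector of cone neurons, or of cone units, in any layer is a $\Lambda_0$-Lipschitz function of $x$, where $\Lambda_0=(\log r)^L$.

**Condition (R2).** We use induction on the layers, with $\lambda_i=\lambda_{(l)}$ depending only on the layer $l$ of $i$. Fix weights below layer $l$ that satisfy the preceding bounds and (R2). We show that (R2) extends to layer $l$, with a larger constant, for all but an $o(1)$ fraction of the filters of that layer.

For a cone neuron $i$ in layer $l$, let $H_i(x)$ be the Jacobian of its patch. Then $\nabla z_i=H_i^Tw_{l,c}$ and $\|H_i\|\le\Lambda_0$. We claim that there is $\lambda_{(l)}=\Theta(1)$ such that, except with probability $\exp(-r^{\Omega(1)})$ over $x,x'$, all such neurons $i,j$ in a common channel satisfy
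$$
\Big|\tfrac1{r_l}\mathrm{tr}\,H_i(x)H_j(x')^T-\lambda_{(l)}\mathbf 1[i=j]\Big|\le r^{-\Omega(1)},\qquad
\tfrac1{r_l}\mathrm{tr}\,H_i(x)H_i(x)^T=O(1).\tag{6}
$$
For $l=1$, this follows from (F2), with $\lambda_{(1)}=C_0$ and no error. Let $l\ge2$.

Each trace is a sum, over slots and channels, of inner products between gradients of units. The gradient of a unit is $\sum_{i'}s_{i'}\nabla z_{i'}$, summed over its neurons, and at most one term is nonzero. The second bound in (6) therefore follows from the induction hypothesis. If $i\ne j$, then (F2) says that each inner product involves two different units, so the first bound follows too.

If $i=j$, the normalized trace is within $r^{-\Omega(1)}$ of $\lambda_{(l-1)}Y$, where
$$Y=\frac1{r_l}\sum_{i'}s_{i'}(x)s_{i'}(x')$$
and $i'$ ranges over the neurons of the units in the patch of $i$. By (F3) and independence, $\mathbb EY=\sum_{q,c}(\mathbb Es_{l-1,1,q,c})^2$, which does not depend on $i$. It is $O(1)$. It is also $\Omega(1)$: by Lemma 3(b), with constant probability a leader lies in $[1,2]$ while its rivals lie in $[-2,-1]$. Set $\lambda_{(l)}=\lambda_{(l-1)}\mathbb EY$.

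To show that $Y$ concentrates, let $\eta=r^{-1/8}$. View a gate $s$ as a function of the vector $z$ of neuron values in its unit, and define
$$s^+(z)=\sup_{z'}\big(s(z')-\|z-z'\|/\eta\big),\qquad s^-(z)=\inf_{z'}\big(s(z')+\|z-z'\|/\eta\big).$$
These functions are $1/\eta$-Lipschitz and satisfy $0\le s^-\le s\le s^+\le1$. They agree unless some switching function has absolute value $O(\eta)$.

Substituting them into $Y$ gives $Y^-\le Y\le Y^+$. Lemma 3(c) gives $\mathbb E(Y^+-Y^-)=O(\eta\log r)$. Both $Y^\pm$ are $O(\Lambda_0/(\eta\sqrt r))$-Lipschitz in $(x,x')$. By Gaussian concentration, they are within $\eta$ of their means except with probability $\exp(-\Omega(\sqrt r/\Lambda_0^2))$. A union bound over the cone proves (6).

Now fix $x,x'$ satisfying (6), and draw the filters of layer $l$. Let $i$ be in channel $c$ of this layer. There are two cases.

- **$j$ is in the same layer and channel.** Then $\langle\nabla z_i(x),\nabla z_j(x')\rangle=w_{l,c}^TMw_{l,c}$, where $M=H_i(x)H_j(x')^T$. We have $\|M\|\le\Lambda_0^2$ and $\|M\|_F^2\le Ar_l\Lambda_0^4$. By Theorem 1(b), the inner product is within $r^{-1/4}$ of $\mathrm{tr}M/r_l$, except with probability $\exp(-r^{\Omega(1)})$. The same argument with $x'=x$ gives $\|\nabla z_i(x)\|=O(1)$.
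- **$j$ is in another channel or a lower layer.** The inner product is $w_{l,c}^TH_i(x)\nabla z_j(x')$. The vector multiplying $w_{l,c}$ is independent of it, and has norm $O(\Lambda_0^2)$ except with probability $e^{-\Omega(r)}$. So the inner product has absolute value at most $r^{-1/4}$, except with probability $\exp(-r^{\Omega(1)})$. The same holds with $x$ and $x'$ exchanged.

By a union bound, the inequalities in (R2) fail with probability $\beta=\exp(-r^{\Omega(1)})$ jointly over $x$, $x'$ and the new filters. By Markov's inequality, for all but a $\sqrt\beta$ fraction of the filters, they fail with probability at most $\sqrt\beta$ over $x,x'$. This completes the induction. The total failure probability is $\nu/2+o(1)\le\nu$. ∎

### 4.3 Learning Result

**Corollary 1.** *Fix $A$, $\alpha\in[0,1)$ and $\nu>0$. Draw a network as in Theorem 3, with no lower bound on $r$, and suppose Assumptions 1(a) and 1(b) hold. There is an algorithm with the following guarantee for at least a $1-\nu$ fraction of the filters. For all $\epsilon,\delta\in(0,1)$, it runs in time $\mathrm{poly}(n,1+\rho,1/\epsilon,1/\delta)$ and, with probability $1-\delta$, returns a network $\hat f$ of the same architecture with*
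$$\mathbb E(\hat f(x)-f(x))^2\le\epsilon.$$

*Proof.* For large $r$, combine Theorems 2 and 3. If $r$ is bounded by a constant, then so is the number of filter entries and biases. With probability $1-\nu$, their magnitudes are bounded by a constant too. A grid of size $\mathrm{poly}(1/\epsilon)$ can then replace the list, and Step 3 of Cornertron applies unchanged. ∎

By homogeneity of $\sigma$, multiplying the filter variances by constants only rescales the biases and output weights. The corollary therefore covers the Gaussian Xavier and He initializations.

## References

[BBC21] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS 2021.

[BG17] A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML 2017.

[BG20] A. Brutzkus, A. Globerson. An optimization and generalization analysis for max-pooling networks. arXiv:2002.09781.

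[CJM20] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO 2020.

[CKM21] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

[DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[DFS16] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.

[DG18] S. Du, S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798.

[DKKTZ21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT 2021.

[DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.

[DLT18] S. Du, J. Lee, Y. Tian. When is a convolutional filter easy to learn? ICLR 2018.

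[DSV23a] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.

[DSV23b] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS 2023.

[GKM18] S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547.

[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473.

[MS18] E. Malach, S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522.

[OS18] S. Oymak, M. Soltanolkotabi. End-to-end learning of a convolutional neural network via deep tensor decomposition. arXiv:1805.06523.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[RDKL26] Y. Ren, Y. Dandi, F. Krzakala, J. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

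[RK20] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML 2020.

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability 18, 2013.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 2012.

[YSCF26] G. Yang, W. Shi, Y. Cao, L. Feng. Learning CNN filters via generalized Stein's method. arXiv:2609.02875.

[ZSD17] K. Zhong, Z. Song, I. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440.

## A Omitted Proofs

By Cauchy–Schwarz, every set $\mathcal E$ satisfies
$$\Pr[x+\mu\in\mathcal E]\le e^{\|\mu\|^2/2}\Pr[x\in\mathcal E]^{1/2}.\tag{7}$$
So a probability of the form $\exp(-r^{\Omega(1)})$ keeps this form under shifts of norm $O(\log r)$.

### A.1 Proof of Lemma 1

Let $\beta=\exp(-r^{1/B})$. For all $x$ outside a set of probability $\sqrt\beta$, the inequalities in (R2) fail with probability at most $\sqrt\beta$ over $x'$. Gradients are always polynomially bounded, so averaging over $x'$ gives
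$$\langle\nabla z_i(x),g_j\rangle=\lambda_i\mathbf 1[i=j]+O(r^{-1/B}).$$
Averaging over $x$ gives the same estimate for $\langle g_i,g_j\rangle$. Zeroing the corner coordinate changes these inner products by $O(1/r)$. This proves (a).

For (b), let $\Sigma$ be the covariance matrix of $\nabla z_i(x)$. Then
$$\|\Sigma\|^2\le\|\Sigma\|_F^2=\mathbb E\langle\nabla z_i(x)-g_i,\nabla z_i(x')-g_i\rangle^2.$$
The inner product expands into four terms, two with each sign. Except with probability $O(\sqrt\beta)$, each term is $\lambda_i+O(r^{-1/B})$. Hence $\|\Sigma\|=O(r^{-1/B})$. ∎

### A.2 Proof of Lemma 2

First let $X=x+\mu$. Let $\mathcal E$ be the set where Lemma 1(a) fails or some cone neuron is not differentiable.

Fix $t,t'$. By (7), each point of the segment from $X+v(t')$ to $X+v(t)$ lies in $\mathcal E$ with probability $\exp(-r^{\Omega(1)})$. By Fubini's theorem and Markov's inequality, only an $\exp(-r^{\Omega(1)})$ fraction of the segment lies in $\mathcal E$, except with probability $\exp(-r^{\Omega(1)})$.

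Integrate the derivative of $z_i$ along the segment, using Lemma 1(a) outside $\mathcal E$ and the polynomial Lipschitz bound inside it. This proves the inequality for $t,t'$, with additive error $\exp(-r^{\Omega(1)})$.

Take a union bound over all pairs in a net of mesh $r^{-K}/\mathrm{poly}$. The net has polynomial size because $|I|\le K$. Lipschitz continuity extends the inequality to all $t,t'$.

Now let $X=(x+\mu)^\circ=x^\circ+\mu^\circ$. Apply the first case to $x+\mu^\circ$ with exponent $K+1$, and condition on $|\tau|\le r^{-K-1}$. This event has inverse polynomial probability, so the failure probability remains negligible. It is also independent of $X$. On this event, zeroing $\tau$ changes each neuron by at most $r^{-K-1}$, which gives the claim. ∎

### A.3 Proof of Lemma 3

**(a)** Let $2\le m\le\log^2r$. By (R2), (7) and the polynomial Lipschitz bound, $\mathbb E\|\nabla z_i(x+\mu)\|^m\le(B+1)^m$. Theorem 1(a) then gives
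$$\|z_i(x+\mu)-\mathbb Ez_i(x+\mu)\|_{L^m}=O(\sqrt m).$$
The same bound holds for $z_i((x+\mu)^\circ)$, which differs from $z_i(x+\mu^\circ)$ by $O(r^{-1/2}|\tau|)$. Taking $m=2$ bounds the variance. Markov's inequality, with $m$ a small multiple of $s^2$, gives the tail bound.

**(b)** Let $v(t)$ be the orthogonal projection of $x$ onto the span of $\{v_i:i\in I\}$, and write $X=X'+v(t)$. Steering vectors have zero corner coordinate, so $t$ and $X'$ are independent for both kinds of shifted input. By Lemma 1, $t$ is a centered Gaussian whose covariance has eigenvalues $\Theta(1)$.

Put $\Phi(u)=z_I(X'+v(u))$, so that $z_I(X)=\Phi(t)$. Call $X'$ *good* if
$$\|\Phi(u)-\Phi(u')-(u-u')\|\le\tfrac12\|u-u'\|+\tfrac\eta{10}\qquad\text{whenever }\|u\|,\|u'\|\le\log r.$$
The event $\|t\|>\log r$ is negligible. So Lemma 2, with exponent $K+1$, shows that $X'$ is good except with negligible probability.

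For good $X'$, the set $\{u:\|u\|\le\log r,\ \Phi(u)\in\mathcal Q\}$ has diameter $O(\eta)$. The density of $t$ is bounded, which proves the upper bound.

For the lower bound, let $o$ be the center of $\mathcal Q$. By (a), both $\|t\|$ and $\|\Phi(t)-o\|$ are $O(1)$ with probability at least $2/3$. Hence, with probability at least $1/2$, $X'$ is good and $\|\Phi(0)-o\|=O(1)$. Fix such an $X'$.

The continuous map $u\mapsto o+u-\Phi(u)$ sends the ball of radius $2\|\Phi(0)-o\|+1$ about the origin into itself. By Brouwer's theorem, there is $u_0$ of norm $O(1)$ with $\Phi(u_0)=o$. Goodness implies that $\Phi$ maps the ball of radius $\eta/4$ about $u_0$ into $\mathcal Q$. The vector $t$ lies in this ball with probability $\Omega(\eta^{|I|})$.

**(c)** By (a), at negligible cost we may restrict each neuron involved to within $\log r$ of its mean. Suppose $\zeta$ is a difference of two neurons. The region $|\zeta|\le\eta$ is then covered by $O(\eta^{-1}\log r)$ squares of side $\eta$. With the extra coordinate $|z_i|\le\eta$, it is covered by $O(\eta^{-1}\log r)$ three-dimensional cubes of side $\eta$. Part (b) gives both bounds. If $\zeta$ is a single neuron, (b) applies directly. ∎
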